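# Without Line Search, Convergence of GLMNET for L1-regularized Logistic Regression Is Undecidable in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

GLMNET is a Newton-type method that always takes the full step. To prove convergence, Yuan et al. (2012) added a line search, which never shortened a step in their reported experiments. We ask whether one can recognize the training sets on which the original method converges. We prove that, in exact arithmetic, no algorithm can do so. For any two-counter machine, we construct rational training sets on which GLMNET, started at zero, converges if and only if the machine halts on a given input. The numbers of instances and features, the labels, and the regularization parameter do not depend on the input. The loss is strictly convex, and the iterates and the condition numbers of their Hessians are uniformly bounded. Sub-problems may be solved exactly or by any positive number of cyclic coordinate descent cycles. It follows that termination under GLMNET's own stopping condition is undecidable, and that the number of iterations in convergent runs has no computable bound.

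**Keywords:** L1 regularization, logistic regression, Newton methods, line search, undecidability

## 1. Introduction

Sparse linear classifiers are often trained by L1-regularized logistic regression. For instances $x_i\in\mathbf R^n$ with labels $y_i\in\{-1,+1\}$ and a parameter $C>0$, the problem is

$$\min_w\ f(w)\equiv\|w\|_1+L(w),\qquad L(w)\equiv C\sum_{i=1}^l\log\bigl(1+e^{-y_iw^Tx_i}\bigr).\tag{1}$$

GLMNET (Friedman et al., 2010) repeatedly replaces $L$ by its second-order expansion, minimizes the resulting function by coordinate descent (CD), and moves to the point found. Yuan et al. (2012) noted that this procedure has no convergence guarantee. Their newGLMNET adds a line search and, with exactly solved sub-problems, converges linearly whenever $L$ is strictly convex. However, their Table 4 shows that the full step was always accepted on all eight data sets. It is therefore natural to look for a test that tells from the data whether GLMNET converges without the safeguard.

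Existing results give sufficient conditions and counterexamples. Full proximal Newton steps converge quadratically near a solution under strong convexity and a Lipschitz Hessian (Lee et al., 2014). Damped and trust-region steps converge globally when the Hessian is stable (Karimireddy et al., 2018). On the other side, Marschner (2011) documents failures of iteratively reweighted least squares for generalized linear models, and Bolte and Pauwels (2022) construct a convex function with a non-convergent Newton flow. Meng et al. (2024) find cycles of large-step gradient descent for logistic regression. None of these examples rules out a complete test.

Hardness results are known in other settings. Chatziafratis et al. (2019) show that online gradient descent can encode polynomial-space computations. For some complex polynomials, the set of good starting points of Newton's root-finding method is undecidable in the real-number model (Blum et al., 1998), a statement about arbitrary real inputs. Piecewise-linear maps and recurrent networks can simulate Turing machines (Koiran et al., 1994; Siegelmann and Sontag, 1995), and stability of saturated linear systems is undecidable (Blondel et al., 2001). Closest in technique is Šíma et al. (2000), who show that symmetric analog networks become universal when given an external clock. We borrow from these works the ideas of storing a machine's memory in real numbers and of using a clock to give direction to symmetric connections. Here the network, the clock, and the input must all come from one logistic loss, and halting must stop the clock. We know of no earlier Turing-undecidability result for the convergence of a Newton-type method on logistic regression.

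In Section 2, we describe GLMNET and state that the desired test does not exist. Section 3 encodes a counter machine in a network that tolerates inexact weights. Section 4 turns the network into a training set, and Section 5 proves the main theorem by following GLMNET on this set. Section 6 discusses the scope of the result. The lemmas are proved in the appendices.

## 2. GLMNET and Its Convergence Problem

We follow the description in Yuan et al. (2012, Sections 3.2, 5.2 and 5.3). All arithmetic is exact.

### 2.1 GLMNET

At the current point $w$, let $H=\nabla^2L(w)$. The sub-problem is

$$\min_{\hat w}\ \nabla L(w)^T(\hat w-w)+\tfrac12(\hat w-w)^TH(\hat w-w)+\|\hat w\|_1.\tag{2}$$

CD starts from the trial point $\hat w=w$. A CD step on coordinate $j$ sets

$$\hat w_j\leftarrow\frac{\operatorname{sgn}(R_j)\,(|R_j|-1)_+}{H_{jj}},\qquad R_j\equiv H_{jj}w_j-\nabla_jL(w)-\sum_{i\ne j}H_{ji}(\hat w_i-w_i),\tag{3}$$

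where $t_+=\max(t,0)$. A full cycle applies (3) for $j=1,\dots,n$ in this order.

We call an inner solve *admissible* if it is exact, or if it is a finite sequence of CD steps that begins and ends with a full cycle. These two cycles may be the same one. The definition includes GLMNET's working-set loop with any positive inner tolerance.

**Algorithm 1** GLMNET

1. Let $w^1=0$.
2. For $k=1,2,3,\dots$
   - Obtain $\hat w$ by an admissible solve of (2) at $w=w^k$.
   - Let $w^{k+1}=\hat w$.

The kind of inner solve may change arbitrarily from one iteration to the next. GLMNET's outer stopping condition is

$$\max_j\ \nabla^2_{jj}L(w^{k+1})\,(w_j^{k+1}-w_j^k)^2\le\epsilon_{\rm out}.\tag{4}$$

Convergence refers to the infinite sequence obtained when (4) is not applied.

### 2.2 Main Result

A two-counter machine is a finite program acting on two non-negative integers. It has three kinds of instructions:

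- increase a counter and jump;
- jump to one instruction if a counter is zero, and otherwise decrease the counter and jump to another;
- halt.

On input $N$, the machine starts at its first instruction with counters $(N,0)$. Let $T(N)\le\infty$ be the number of steps before it reaches a halting instruction. There is a machine for which $\{N:T(N)<\infty\}$ is undecidable (Minsky, 1967, Chapter 14).

**Theorem 1** *For every two-counter machine there are $n$, $l$, labels $y_1,\dots,y_l$, a rational $C>0$, and rational $l\times n$ matrices $X_0,X_1$ with the following properties. For an integer $N\ge0$, let the instances be the rows of*

$$X=X_0+2^{-N}X_1,$$

*and consider any run of Algorithm 1 in exact arithmetic.*

*(a) $X$ has full column rank, and the unique solution $w^*$ of (1) does not depend on $N$. The iterates lie in a compact set independent of $N$. On this set, the eigenvalues of $\nabla^2L$ lie between two positive constants independent of $N$.*

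*(b) If $T(N)<\infty$, then $w^k\to w^*$.*

*(c) For every integer $k$ with $2\le k\le4T(N)+2$,*

$$f(w^k)\ge f(w^*)+1,\qquad|w^k_2-2-(-1)^k|\le0.1,\qquad\nabla^2_{22}L(w^k)\ge1.$$

**Corollary 2** *There is one such family for which, in exact arithmetic and under any admissible inner solves, the following hold.*

1. *It is undecidable, given $N$, whether Algorithm 1 converges.*
2. *For each fixed $\epsilon_{\rm out}\in(0,1]$, it is undecidable whether (4) ever holds.*
3. *No computable function of $N$ bounds, over the convergent runs, the first $k\ge2$ with $f(w^k)<f(w^*)+1$.*

**Proof** Take Minsky's machine. If it halts, the run converges, so (4) eventually holds. If it does not halt, part (c) excludes convergence and makes the left side of (4) at least $1.8^2$ for every $k$. A bound as in the third statement would bound every finite $T(N)$ and hence decide halting. ∎

### 2.3 Why a Newton Step Can Compute

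The construction rests on the following informal observation. Suppose that some features $z$ enter the loss as $-\sum_jz_j+\frac12z^TM(c)z$, where $c$ is another feature. The linear term cancels the L1 penalty for $z_j>0$ and doubles it for $z_j<0$, so small $z$ behave as if constrained to be non-negative. If $M(c)$ is close to the identity and the step changes $c$ by $\Delta c$, then to first order in $z$,

$$z^{\rm new}\approx\bigl(-\Delta c\,M'(c)\,z\bigr)_+ .$$

An oscillating $c$ therefore makes GLMNET apply the layers of a rectifier network, with weights stored in the third derivatives of $L$.

We let $c$ alternate between 3 and 1. The signal $z$ shrinks while the machine is running and grows after it halts. A large enough signal increases the curvature in $c$, which shortens the step and ends the oscillation.

## 3. A Counter Machine as a Ring Network

The network has four layers of units, numbered modulo 4. Each edge $i\to j$ goes from one layer to the next and has a non-zero rational weight $A_{ji}$. We put $A_{ji}=0$ if there is no such edge. Two units are *adjacent* if an edge joins them in either direction.

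Most units are grouped into triples $(u,v_1,v_2)$. Counter values $m_1,m_2$ are represented by $v_r\approx2^{-m_r}u$. An increase instruction has one *transition*, and a test has one for each outcome. We give each halting instruction one transition to itself.

- **Layer 0** has one triple for each instruction. It copies the corresponding triple of layer 3 with weights 1.
- **Layer 1** copies the triples of layer 0 with weights 1. For each instruction that tests counter $r$, it also has two detectors fed by that instruction's triple. The detector for "zero" has input $4v_r-3u$, and the detector for "positive" has input $3u-4v_r$.
- **Layer 2** has one triple for each transition. It copies the layer-1 triple of the transition's instruction with weights 1. For a test, its three units also receive weight $-4$ from the detector of the opposite outcome.
- **Layer 3** has one triple for each instruction. It sums the triples of all transitions leading to that instruction. The weight on $v_r$ is $1/2$ if the transition increases counter $r$, and $2$ if it decreases it. A halting transition has weight 4000 on all three units. All other weights are 1.

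GLMNET will multiply these weights by gains that we cannot prescribe exactly. The gains will be close to

$$g\equiv\frac{2e^2(e^2-1)}{(e^2+1)^3}=0.1599\ldots$$

From now on, $\|\cdot\|$ is the maximum norm. Let $z\ge0$ be supported on layer $p$. We say that $z'$ is obtained from $z$ by a *noisy step* if $z'$ vanishes outside layer $p+1$ and, on that layer,

$$z'_j=\Bigl(\sum_{i:A_{ji}\ne0}g_{\operatorname{sgn}A_{ji}}(1+\varepsilon_{ji})A_{ji}z_i\Bigr)_+,\qquad|g_\pm-g|\le10^{-4},\quad|\varepsilon_{ji}|\le\min(10^{-3},\|z\|).\tag{5}$$

The numbers $g_\pm$ and $\varepsilon_{ji}$ may change at every step. All positive edges share the gain $g_+$, which therefore cancels in the ratios $v_r/u$.

**Lemma 3** *Let $z^{(0)}$ equal $(u_0,2^{-N}u_0,u_0)$ on the layer-0 triple of the first instruction and vanish elsewhere, with $0<u_0\le10^{-5}$. Let $z^{(0)},z^{(1)},\dots$ be a finite or infinite sequence of noisy steps. Then $\|z^{(t)}\|\le6u_0(0.17)^t$ for $t\le4T(N)$. If $T(N)<\infty$ and the sequence is infinite, then it is unbounded.*

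The proof is in Appendix A.

## 4. The Training Set

### 4.1 Features and Loss

Let $\psi(t)=\log(2\cosh(t/2))$, so that $\log(1+e^{\mp t})=\psi(t)\mp t/2$. The function $\psi$ is even, and all its derivatives are bounded. Moreover,

$$|\psi'|<\tfrac12,\quad\psi''(0)=\tfrac14,\quad|\psi'''(t)|\le\psi''(t)\le e^{-|t|},\quad g=-2\psi'''(2),$$

and $\psi''''=\psi''(1-6\psi'')$ is positive for $|t|\ge3/2$.

Call a function *realizable* if it is a finite sum of terms $\mu\log(1+e^{-x^Tw})$ with rational $x$ and rational $\mu>0$. For example, $\mu\psi(x^Tw)+\theta x^Tw$ is realizable for rational $\theta$ with $|\theta|\le\mu/2$. Every realizable function is a loss of the form (1). Indeed, choose $C$ so that each $\mu/(2C)$ is an integer, and include that many copies of both $(x,+1)$ and $(-x,-1)$.

The features, in the order used by CD, are

$$w=(a,c,s,z).$$

The *anchor* $a$ stays near 1 and supplies offsets. The *clock* $c$ oscillates. The *starter* $s$ loads the input. The vector $z$ has one coordinate for each unit, listed layer by layer.

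The loss depends on two large integers $\alpha$ and $\Lambda$. Let $\rho$ equal $\alpha^{-2}(1,2^{-N},1)$ on the layer-0 triple of the first instruction and vanish elsewhere. Define

$$L(w)=U(a)+F(a,c)+\psi(8a-s)+\sum_j\bigl[2\psi(z_j)-z_j+2\psi(z_j-\rho_js)\bigr]+P(a,c,z),\tag{6}$$

where $U(a)=4\Lambda^3\psi(a/\Lambda)-\Lambda a$. The functions $P$ and $F$ are defined below.

We choose first $\alpha$, then $F$, and finally $\Lambda$. Constants in $O(\cdot)$ depend only on the machine. Constants in $O_\alpha(\cdot)$ may also depend on $\alpha$ and $F$. The symbol $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly in $N$ and in the points considered. Only finitely many such estimates occur, and we take $\Lambda$ so large that each is at most $\alpha^{-5}$.

### 4.2 Edges

For a phase $\pi\in\{\pm1\}$ and a sign $\sigma\in\{\pm1\}$, let

$$t_{\pi,\sigma}=2a-\sigma\pi\alpha\bigl(c-(2+\pi)a\bigr),\qquad\Phi(t,\xi)=\tfrac12\bigl[\psi(t+\xi)+\psi(t-\xi)\bigr].$$

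A term of type $(\pi,\sigma)$ with weight $\mu$ and argument $\xi$ is the function $\alpha^{-1}\mu\,\Phi(t_{\pi,\sigma},\xi)$. Fix an integer $D\ge1+\sum_{i,j}|A_{ji}|$. The function $P$ is the sum of the following terms.

- For each edge $i\to j$ leaving layer $p$, put $\pi=(-1)^p$. Include two terms with weight $|A_{ji}|$ and argument $z_i+z_j$. Their types are $(\pi,\operatorname{sgn}A_{ji})$ and $(-\pi,-1)$.
- For each unit $j$ and each type $(\pi,\sigma)$, include a padding term with argument $z_j$. Choose its weight so that all terms of this type containing $z_j$ have total weight $D$ if $\sigma=1$, and $2D$ if $\sigma=-1$. Each padding weight is at least 1.

The first term of an edge passes the signal forward in one phase. The second prevents it from going backward in the other phase. We write

$$Q(a,c,z)=P(a,c,z)-P(a,c,0).$$

### 4.3 The Clock

Fix a smooth function $\chi$ supported on $[-3,3]$, with $\chi(t)=t$ on $[-1,1]$ and $|\chi'|\le1$. Let $\eta=\alpha^{-4}$, and define $\Psi$ by

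$$\Psi'(c)=c-2-\frac\eta2\sum_{\pi=\pm1}\chi\Bigl(\frac{c-2-\pi}{\eta}\Bigr).$$

Then $\Psi'(c)=c-2+O(\eta)$ and $1/2\le\Psi''\le3/2$. Define two *strips* $I_\pi=\{c:|c-2-\pi|\le3\eta\}$. The Newton map $\mathcal N(c)=c-\Psi'(c)/\Psi''(c)$ satisfies

$$\begin{aligned}&\mathcal N(c)=2&&\text{outside the strips},\\&\mathcal N(c)=2-\pi&&\text{if }|c-2-\pi|\le\eta,\\&-1-O(\eta)\le\pi(\mathcal N(c)-2)\le\tfrac13+O(\eta)&&\text{if }c\in I_\pi.\end{aligned}\tag{7}$$

**Lemma 4** *For large $\alpha$ there is a realizable $F(a,c)$, independent of $N$ and $\Lambda$, such that $V(a,c)\equiv F(a,c)+P(a,c,0)+c$ satisfies*

$$|V_c(1,c)-\alpha^2\Psi'(c)|\le\alpha^{-3},\qquad|V_{cc}(1,c)-\alpha^2\Psi''(c)|\le\alpha^{-3}\tag{8}$$

*for $1/2\le c\le7/2$, and*

$$V_c(0,0)+V_{ca}(0,0)+3V_{cc}(0,0)=0.\tag{9}$$

Subscripts on $V$, $Q$ and $\Phi$ denote partial derivatives. The proof is in Appendix B.

The loss (6) is now realizable. Its weights do not depend on $N$, and its instance vectors depend on $N$ only through $\rho$. Thus the data matrix has the form $X_0+2^{-N}X_1$.

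## 5. Behavior of GLMNET on the Training Set

Let $\Omega$ be the set of points satisfying

$$|a-1|\le\Lambda^{-1/2},\quad\tfrac12\le c\le\tfrac72,\quad0\le s\le5,\quad\|z\|\le\alpha^{-1/2},\quad\rho_js\le3z_j\ \text{ for all }j.$$

In particular, $z\ge0$ on $\Omega$. We write $w^+$ for the result of an admissible solve at $w$. The following lemmas hold for sufficiently large $\alpha$ and $\Lambda$. They are proved in Appendices C and D.

### 5.1 Running the Machine

The first iteration starts the clock and loads the input.

**Lemma 5** *We have $w^2\in\Omega$, $|c^2-3|\le\eta$, and $z^2=\kappa\rho$ for some $\kappa\in[1,3]$. Here superscripts are iteration indices.*

Afterwards, the clock follows $\mathcal N$ and the starter vanishes.

**Lemma 6** *There is $K\ge1$, depending only on the machine, such that for $w\in\Omega$,*

$$|a^+-1|\le\Lambda^{-1/2},\quad c^+=\mathcal N(c)+O\bigl(\|z\|^2/\alpha+\alpha^{-5}\bigr),\quad s^+=0,\quad0\le z_j^+\le K\|z\|.$$

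*Consequently, $c$ and $c^+$ never lie in the same strip, and $w^+\in\Omega$ if $\|z^+\|\le\alpha^{-1/2}$.*

Each swing of the clock advances the network by one layer.

**Lemma 7** *Let $w\in\Omega$, let $z$ be supported on layer $p$, and put $\pi=(-1)^p$. If $c\in I_\pi$ and $c^+\in I_{-\pi}$, then $z^+$ is obtained from $z$ by a noisy step.*

### 5.2 Stopping the Clock

A large signal forces the clock out of the strips, after which GLMNET converges.

**Lemma 8** *If $w\in\Omega$, $c$ lies in a strip, and $\|z\|\ge1/\alpha$, then $c^+$ lies in neither strip.*

**Lemma 9** *Suppose that an iterate lies in $\Omega$, its clock lies in neither strip, and $\|z\|\le K^2/\alpha$. Then the subsequent iterates stay in $\Omega$ and converge to $w^*$. Moreover, $s^*=0$ and $z^*=0$.*

### 5.3 Proof of Theorem 1

The instance vectors from $U$, $\psi(8a-s)$, the terms $2\psi(z_j)-z_j$, and $P$ span $\mathbf R^n$ and do not depend on $N$. Hence $X$ has full column rank and $w^*$ is unique. On every fixed compact set, the Hessian has positive lower and upper bounds independent of $N$. Applying Lemma 9 at $(1,2,0,0)$ gives $s^*=0$ and $z^*=0$. Since $f(a,c,0,0)$ does not depend on $N$, neither does $w^*$.

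Put $T=T(N)$ and $\pi_k=(-1)^k$. We claim that for $2\le k\le4T+2$:

- $w^k\in\Omega$ and $|c^k-2-\pi_k|\le\eta$;
- $z^2,\dots,z^k$ is a sequence of noisy steps.

Lemma 5 gives the case $k=2$. Assume the claim for some $k<4T+2$. Lemma 3 gives $\|z^k\|\le18\alpha^{-2}$. By (7) and Lemma 6, $c^{k+1}=2-\pi_k+O(\alpha^{-5})$, and this error is below $\eta$. Lemmas 6 and 7 now give the claim for $k+1$.

For these $k$, compare $f(w^k)$ with $f(1,2,0,0)$. By (8), the contribution of $V$ to the difference is $\alpha^2/2+O(1)$. By convexity, that of $U$ is at least $U'(1)(a^k-1)=o(1)$. All other contributions are $O(1)$, so $f(w^k)\ge f(w^*)+1$. Also $\nabla^2_{22}L(w^k)=V_{cc}+Q_{cc}\ge\alpha^2/2-O(1)$. This proves (c).

Now let $T<\infty$. Call an index $k$ *regular* if $w^k\in\Omega$, $c^k\in I_{\pi_k}$, and $\|z^k\|<1/\alpha$. As long as consecutive indices starting from 2 are regular, Lemma 7 shows that the $z^k$ form a sequence of noisy steps. By Lemma 3, this cannot continue forever. Let $k+1$ be the first index after 2 that is not regular.

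Lemma 6 gives $\|z^{k+1}\|\le K/\alpha$, $w^{k+1}\in\Omega$, and $c^{k+1}\notin I_{\pi_k}$. If $c^{k+1}$ lies in neither strip, Lemma 9 applies. Otherwise $c^{k+1}\in I_{\pi_{k+1}}$, so $\|z^{k+1}\|\ge1/\alpha$. Then Lemmas 6 and 8 show that Lemma 9 applies to $w^{k+2}$. This proves (b).

In all cases, $w^k\in\Omega$ for every $k\ge2$. The set $\Omega$ lies in a box independent of $N$, which completes (a). ∎

## 6. Discussions and Conclusions

Theorem 1 also holds with an unpenalized bias term initialized at zero. Our instances occur in pairs $(x,+1)$ and $(-x,-1)$, so the loss is even in the bias. At zero bias, the first derivative and the mixed second derivatives involving it vanish. The bias therefore never moves, and the other iterates are unchanged.

The result is a worst-case statement about Algorithm 1. It does not cover floating-point arithmetic, iteration limits, warm starts along a path of parameters, or randomly permuted finite inner solves. The data are also specially tuned: $\nabla_jL=-1$ holds exactly for every network unit whenever $s=0$ and $z=0$, including at $w^*$. We make no claim that such runs are common.

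The L1 term is essential to our proof, because it provides an exact rectifier at arbitrarily small scales. Whether convergence of Newton's method is decidable for unregularized logistic regression is left open.

With exactly solved sub-problems, newGLMNET converges linearly on every training set constructed here (Yuan et al., 2012, Appendix B). For GLMNET, no computable condition on the data is both necessary and sufficient for convergence, even when the dimensions are fixed and the conditioning along the run is bounded. Thus every sound test for omitting the line search must miss some training sets on which it could have been omitted.

## Appendix A. Proof of Lemma 3

We show by induction that, up to time $4T(N)$, exactly one triple is non-zero. It belongs to the machine's current instruction or transition and satisfies

$$u>0,\qquad v_r=\theta_r2^{-m_r}u,\qquad\theta_r\in[0.99,1.01].$$

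The counters are regarded as changing between layers 2 and 3.

Every effective weight in (5) is within one percent of $g_+A_{ji}$. Consider a test of counter $r$. If $m_r=0$, the input of the "zero" detector is at least $(4\cdot0.99^2-3.03)g_+u>g_+u/2$, and the input of the other detector is negative. If $m_r\ge1$, the input of the "positive" detector is at least $(2.97-2\cdot1.01^2)g_+u>g_+u/2$, and the input of the other detector is negative.

The copied triple has entries at most $1.03g_+u$. The weight $-4$ therefore sets the triple of the wrong transition to zero. The correct transition is inhibited only by a detector that is exactly zero. Hence, at every step, each entry of the active triple receives a non-zero contribution along a single positive edge.

It follows that each step multiplies $u$ by a factor in $[0.15,0.17]$. All entries, including detectors, are at most six times the current $u$. This gives $\|z^{(t)}\|\le6u_0(0.17)^t$. The gain $g_+$ cancels in $v_r/u$, so step $t$ changes $\log\theta_r$ by at most $3\|z^{(t)}\|$. The total change is at most $18u_0/0.83<0.001$, which closes the induction.

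After halting, the signal circulates through the halting transition and meets no active inhibition. Every four steps multiply $u$ by at least $4000(0.15)^4>2$. ∎

## Appendix B. Proof of Lemma 4

Let $W(c)=\alpha^2\Psi(c)-P(1,c,0)-c$. Then $W''\ge\alpha^2/2-O(\alpha)>0$.

The function $\psi''$ is a probability density. Hence, as the integer $\lambda$ tends to infinity,

$$\int_0^4W''(t)\,\lambda\psi''(\lambda(c-t))\,dt\to W''(c)$$

uniformly on $[1/2,7/2]$. Replace the integral by a Riemann sum with rational nodes $c_i$, and round its positive coefficients to positive rationals. We obtain a realizable function $F_0=\sum_i\mu_i\psi(\lambda(c-c_ia))$ whose second $c$-derivative at $a=1$ is as close to $W''$ as we wish.

The difference $W'-\partial_cF_0(1,\cdot)$ is then uniformly as close as we wish to a rational constant $\theta$. For a large integer $M$, add the realizable term

$$M\log(1+e^{2\theta c/M})=\theta c+M\psi(2\theta c/M).$$

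Its first two derivatives tend uniformly to $\theta$ and $0$. We can thus achieve (8) with half the stated tolerance.

Finally, add $\alpha^{-3}\psi(c-\beta a)$. For every $\beta$, its first two $c$-derivatives are at most $\alpha^{-3}/2$ in absolute value, so (8) holds. The left side of (9) is now a rational number minus $\alpha^{-3}\beta/4$. A rational $\beta$ makes it zero. ∎

## Appendix C. Analysis of One Outer Iteration

We analyze finite admissible solves by induction over their CD steps. Cyclic CD converges to the minimizer of a strictly convex quadratic plus the 1-norm (Tseng, 2001). Our estimates are uniform in the number of cycles, so they also hold for exact solves. For (5), take a convergent subsequence of the bounded coefficients.

We write $\Delta a=\hat a-a$, and similarly for the other variables and the linear forms $t_{\pi,\sigma}$. On $[0,2]$,

$$U'(a)=\Lambda(a-1)+O(1/\Lambda),\qquad U''(a)=\Lambda+O(1/\Lambda).$$

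As long as the current and trial points are bounded, both $R_a$ and $H_{aa}$ therefore equal $\Lambda+O_\alpha(1)$. Every update of the anchor gives

$$\hat a=1+O_\alpha(1/\Lambda).\tag{10}$$

### C.1 Proof of Lemma 5

At $w=0$, the Hessian has no entries between $z$ and $(a,c)$, and none between $c$ and $s$. The entries $H_{jj}$ of the units have a common value $h=1+O(1/\alpha)$. Entries between distinct units are non-negative and vanish unless the units are adjacent. Further,

$$H_{sa}=-2,\quad H_{sj}=-\rho_j/2,\quad H_{ss}=\tfrac14+\tfrac12\sum_j\rho_j^2,\quad\nabla_sL=0,\quad\nabla_jL=-1.$$

By induction over the CD steps, the trial point stays bounded, $\|\hat z\|=O(\alpha^{-2})$, and the updates are as follows. The anchor satisfies (10). By (9), the clock becomes $3+o(1)$. The starter becomes

$$\hat s=\frac{2\hat a+\frac12\sum_j\rho_j\hat z_j-1}{H_{ss}}=4+O(\alpha^{-4}).$$

A unit becomes

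$$\hat z_j=\frac1h\Bigl(\frac{\rho_j\hat s}2-\sum_{i\ne j}H_{ji}\hat z_i\Bigr)_+=\frac{\rho_j\hat s}{2h}.$$

The last equality holds because units with $\rho_j=0$ stay at zero, while the other three are mutually non-adjacent. In the last full cycle, all units use the same $\hat s$. Thus $\kappa=\hat s/(2h)\in[1,3]$ and $\rho_j\hat s=2h\hat z_j\le3\hat z_j$. ∎

### C.2 Proof of Lemma 6

We show that every CD step gives its coordinate a value satisfying the stated estimate. By (7), these estimates keep $\hat c$ in $[1/2,7/2]$. The induction hypothesis therefore provides $\Delta a=o(1)$, $|\Delta c|\le3$, $\hat s\in\{s,0\}$, and $0\le\hat z_j\le K\|z\|$. The anchor is covered by (10).

*The clock.* Since $\Phi$ is even in $\xi$ and $|\partial t_{\pi,\sigma}/\partial c|=\alpha$, Taylor's theorem gives

$$Q_c=O(\|z\|^2),\qquad Q_{cz_j}=O(\|z\|),\qquad Q_{cc}=O(\alpha\|z\|^2).$$

Also $H_{ca}\Delta a=o(1)$, and replacing $a$ by 1 in the derivatives of $V$ costs $o(1)$. By (8), the stationarity equation on the branch $\hat c>0$ is

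$$\alpha^2\Psi'(c)+\bigl(\alpha^2\Psi''(c)+Q_{cc}+O(\alpha^{-3})\bigr)\Delta c=O\bigl(\|z\|^2+\alpha^{-3}\bigr).\tag{11}$$

Its solution is $\hat c=\mathcal N(c)+O(\|z\|^2/\alpha+\alpha^{-5})$. This value is positive, so it is the CD update.

*The starter.* From (3) and (6),

$$R_s=\psi'(8a-s)+s\psi''(8a-s)+O(\alpha^{-2}).$$

Since $8a-s\ge2.9$, we have $|R_s|\le\frac12+5e^{-2.9}+O(\alpha^{-2})<1$. Hence $\hat s=0$. The first such update occurs before any unit is updated.

*The units.* With $\hat s=0$, equation (3) reads

$$R_j=\Bigl[H_{js}s+\sum_iH_{ji}z_i-\nabla_jL-H_{ja}\Delta a-H_{jc}\Delta c\Bigr]-\sum_{i\ne j}H_{ji}\hat z_i,$$

where the sums run over units. We have $t\psi''(t)-\psi'(t)=O(|t|^3)$, and $|z_j-\rho_js|\le2z_j$ on $\Omega$. Thus the $j$th summand in (6) contributes $1+O(z_j^3)$ to the bracket. A term of $P$ whose argument $\xi$ contains $z_j$ contributes

$$\frac\mu\alpha\bigl(\xi\Phi_{\xi\xi}-\Phi_\xi-\Phi_{t\xi}\,\Delta t_{\pi,\sigma}\bigr)=\mu\xi\bigl(\gamma_{\pi,\sigma}+O(\xi^2)\bigr),$$

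where

$$\gamma_{\pi,\sigma}\equiv-\psi'''(t_{\pi,\sigma})\,\Delta t_{\pi,\sigma}/\alpha=O(|\Delta a|+|\Delta c|).$$

Let $S^{\pi,\sigma}_{ji}$ be the total weight of the terms of type $(\pi,\sigma)$ that contain both $z_j$ and $z_i$. We obtain

$$R_j=1+\sum_iB_{ji}z_i-\sum_{i\ne j}H_{ji}\hat z_i,\tag{12}$$

with

$$\begin{aligned}B_{ji}&=\sum_{\pi,\sigma}\gamma_{\pi,\sigma}S^{\pi,\sigma}_{ji}+O(\|z\|^2),\\H_{ji}&=\delta_{ji}+\alpha^{-1}\sum_{\pi,\sigma}\psi''(t_{\pi,\sigma})S^{\pi,\sigma}_{ji}+O(\|z\|^2).\end{aligned}\tag{13}$$

Two facts hold exactly. First, $H_{ji}\ge0$ for all units $i,j$. Second, $B_{ji}=H_{ji}=0$ for distinct non-adjacent units.

Since $|R_j-1|=O(\|z\|)<2$, the update is $\hat z_j=(R_j-1)_+/H_{jj}$. With $H_{jj}\ge1/2$, this gives

$$0\le\hat z_j\le2\Bigl(\sum_iB_{ji}z_i\Bigr)_+\le O\bigl(|\Delta a|+|\Delta c|+\|z\|^2\bigr)\|z\|.\tag{14}$$

The constant in (14) does not involve $K$. We can therefore choose $K$, before choosing $\alpha$, so that the right side is at most $K\|z\|$. This closes the induction. The two consequences follow from (7) and the definition of $\Omega$. ∎

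### C.3 Proof of Lemma 7

Every updated value of the clock is $\mathcal N(c)+O(\alpha^{-2})$. Since $c^+\in I_{-\pi}$, we have $\Delta c=-2\pi+O(\alpha^{-2})$ whenever a unit is updated. Further, $t_{\pi,\sigma}=2+O(\alpha^{-3})$ and $|t_{-\pi,\sigma}|\ge\alpha$. Hence

$$\gamma_{\pi,\sigma}=\sigma g+O(1/\alpha),\qquad\gamma_{-\pi,\sigma}=O(1/\alpha).\tag{15}$$

Recall that $\|z\|^2\le1/\alpha$. Consider first a unit $j$ outside layer $p+1$.

- If $j$ is in layer $p$, then $\sum_iB_{ji}z_i=B_{jj}z_j$, and $B_{jj}=g(D-2D)+O(1/\alpha)<0$.
- If $j$ is in layer $p-1$, each edge $j\to i$ has exactly one term of phase $\pi$, and its sign is $-1$. Thus $B_{ji}=-g|A_{ij}|+O(1/\alpha)<0$.
- If $j$ is in layer $p+2$, it has no neighbor in layer $p$, so $\sum_iB_{ji}z_i=0$.

By (14), all these units are set to zero whenever they are updated.

Now consider layer $p+1$ during the last full cycle. Its units are consecutive, so $\Delta a$ and $\Delta c$ do not change while they are updated. The trial values in layer $p+2$ are zero. Those in layer $p$ equal $\iota z_i$, where $\iota=1$ if that layer has not yet been updated and $\iota=0$ otherwise.

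Put $\tilde\gamma_{\pi,\sigma}=\gamma_{\pi,\sigma}-\iota\psi''(t_{\pi,\sigma})/\alpha$ for all four types. For each edge $i\to j$ leaving layer $p$, equation (13) gives

$$B_{ji}-\iota H_{ji}=|A_{ji}|\bigl(\tilde\gamma_{\pi,\operatorname{sgn}A_{ji}}+\tilde\gamma_{-\pi,-1}\bigr)+O(\|z\|^2).$$

Because of the padding, $H_{jj}=h+O(\|z\|^2)$ for a number $h=1+O(1/\alpha)$ independent of $j$. Substituting into (12) gives (5) with

$$g_\sigma=\frac{\sigma(\tilde\gamma_{\pi,\sigma}+\tilde\gamma_{-\pi,-1})}{h}=g+O(1/\alpha),\qquad\varepsilon_{ji}=O(\|z\|^2).$$

Since $\|z\|\le\alpha^{-1/2}$, the bounds in (5) hold for large $\alpha$. ∎

## Appendix D. Convergence after Halting

### D.1 Proof of Lemma 8

Let $c\in I_\pi$. Lemma 6 excludes $c^+\in I_\pi$, so suppose that $c^+\in I_{-\pi}$. Then $-\pi\Delta c=|\Delta c|=2+O(\eta)$. Since $\Psi''\ge1/2$,

$$\pi\Psi'(c)-\Psi''(c)|\Delta c|\le O(\eta).$$

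Multiplying (11) for the last clock update by $\pi$ gives

$$Q_{cc}|\Delta c|\le O\bigl(\alpha^2\eta+\|z\|^2+\alpha^{-3}\bigr)=O(\|z\|^2),\tag{16}$$

where we used $\|z\|\ge1/\alpha$. On the other hand, summing over the terms of $P$,

$$Q_{cc}=\alpha\sum\mu\Bigl[\frac{\psi''(t+\xi)+\psi''(t-\xi)}2-\psi''(t)\Bigr].$$

Here $|\xi|\le2\alpha^{-1/2}$, and each $t$ either equals $2+O(\alpha^{-3})$ or satisfies $|t|\ge\alpha$. Since $\psi''$ is convex on each half-line $|t|\ge3/2$, every bracket is non-negative.

Take the padding term of type $(\pi,1)$ at a largest coordinate of $z$. It alone gives

$$Q_{cc}\ge\tfrac12\alpha\|z\|^2\min_{3/2\le t\le5/2}\psi''''(t).$$

The minimum is a positive constant, so this contradicts (16) for large $\alpha$. ∎

### D.2 Proof of Lemma 9

By (7) and Lemma 6, the next iterate has $c=2+O(\alpha^{-2})$, $s=0$, and $\|z\|\le K^3/\alpha\le\alpha^{-1/2}$. From such a point, every updated clock value is again $2+O(\alpha^{-2})$. Equation (14) then gives $\|z^+\|\le\|z\|/2$. Thus the iterates stay in $\Omega$, the starter stays at zero, and $z^k\to0$.

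It remains to treat $a$ and $c$. Let $\omega=(\sqrt\Lambda\,a,\alpha c)$ and $G(\omega)=f(a,c,0,0)$. On the rectangle $|a-1|\le\Lambda^{-1/2}$, $|c-2|\le1/2$, the function $G$ is smooth. By (8) and the estimate for $U''$,

$$\nabla^2G=I+O(\alpha^{-5})\tag{17}$$

throughout this rectangle.

Both $\hat a$ and $\hat c$ are positive, and $Q$ contributes $O_\alpha(\|z\|^2)$ to their stationarity equations. A CD step on either coordinate therefore makes the corresponding component of $\nabla G(\omega)+\nabla^2G(\omega)\Delta\omega$ at most $E$ in absolute value, where $E=O_\alpha(\|z\|^2)$.

Put $\zeta=\|\nabla G(\omega)\|+E$. By (17) and induction over the CD steps, $\|\Delta\omega\|\le2\zeta$, and each updated component satisfies

$$|\Delta\omega_i+\nabla_iG(\omega)|\le E+O(\alpha^{-5})\zeta.$$

Both components are updated at least once. Applying (17) along the segment from $\omega$ to $\omega^+$ yields

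$$\|\nabla G(\omega^+)\|\le E+O(\alpha^{-5})\zeta\le\tfrac12\|\nabla G(\omega)\|+2E.$$

Since $z^k\to0$, it follows that $\nabla G(\omega^k)\to0$.

Every limit point thus has the form $(a,c,0,0)$ and is stationary in $a$ and $c$. At such a point, $|\nabla_sL|=\psi'(8a)<1$ and $\nabla_jL=-1$ for every unit $j$. These are the optimality conditions for (1). The sequence is bounded and the solution is unique, so $w^k\to w^*$. ∎
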